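\documentclass[11pt,oneside,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ext}{{\textstyle\bigwedge}}
\DeclareMathOperator{\inte}{int}

\title{\textbf{Quantum Consensus with Switching Weights:\\
Which Networks Emulate the Complete Graph,\\
and the Optimal Rate on Branched Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous time quantum consensus, $N$ qudits of dimension $d$ are symmetrized by random swaps along the edges of a connected graph, with total swap rate at most $D$ and no Hamiltonian.
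For constant weights the optimal convergence rate is known to be independent of $d$, and it can be of order $D/N^3$.
Here the weights are allowed to vary in time.
For $N\ge4$ it is shown that a switching schedule can reproduce exactly the quantum channel of the uniformly weighted complete graph, with the same budget and at any sufficiently large prescribed time, if and only if the graph is neither bipartite nor a cycle.
The optimal asymptotic rate is then $2D/(N-1)$.
For every bipartite graph that is branched, meaning that it has a vertex of degree at least three, the optimal rate is given by a convex program and lies between $D/(N-1)$ and $2D/N$.
This rate can depend on $d$, but only through whether $d^2$ reaches the size of the larger colour class.
The results follow by determining which fundamental representations of the Lie algebra of transpositions contain an invariant cone.
No bound is given on how large the prescribed time must be.
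\end{abstract}

\section{Introduction}

The speed at which a network of agents reaches agreement depends on which agents can interact and on how a limited amount of interaction is shared among the links.
For classical agents with constant weights, the best allocation maximizes the second smallest Laplacian eigenvalue \cite{Fiedler,SBXD}.

In a quantum network, agreement means that the joint state is invariant under all permutations of the nodes.
In \cite{MST} this state is reached by gossip interactions that swap neighbouring nodes.
The continuous time model is developed in \cite{SDPJ}, together with conditions for convergence over switching graphs.
In \cite{Jaf}, Jafarizadeh asks for the fastest convergence under a bound $D$ on the total weight.
Using the proof of Aldous' conjecture \cite{CLR}, he reduces the problem with constant weights to the classical one, so that the optimal rate does not depend on the qudit dimension $d$.
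Recent work on mixing times \cite{Alon} and on the design of swap rates under a budget \cite{JRWS} also concerns constant weights.

Time dependence has been exploited in neighbouring problems.
In \cite{ZS}, temporal networks of oscillators are designed that synchronize more efficiently than optimal static ones.
In \cite{AH}, uniform permutations are generated exactly by finitely many lazy swaps, where swap probabilities above $1/2$ are allowed.
Such probabilities are not available in continuous time, and with probability exactly $1/2$ finite time quantum consensus is impossible for $N\geq3$ \cite{SLJJ}.
Aldous' identity concerns a single generator, so it does not reduce the switching problem to a classical one.
One schedule has to control all the irreducible representations that occur in the network simultaneously.

In the present paper, we solve the switching problem for every \emph{branched} graph, that is, every connected graph other than a path or a cycle.
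The weights are nonnegative with sum at most $D$ at each time, and the Hamiltonian is zero.
\begin{itemize}
\item A branched graph that is not bipartite can \emph{emulate the complete graph exactly}.
For every sufficiently large $T$, one schedule of duration $T$ produces the same channel as the uniformly weighted complete graph with budget $D$, for all $d$.
No other connected graph with $N\ge4$ can do so (Theorem~\ref{thm:emulation}).
The optimal rate on these graphs is $2D/(N-1)$.
\item For a branched bipartite graph with colour classes of sizes $p\le q$, we give a formula for the optimal rate (Theorem~\ref{thm:rate}).
When $d^2\ge q$ the formula has an additional term, determined by the ground state energy of the Heisenberg antiferromagnet on the graph.
Consequently the independence of $d$ found in \cite{Jaf} can fail under switching (Corollary~\ref{cor:d}).
\end{itemize}

Both results rest on Theorem~\ref{thm:class}.
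It says that on a branched graph other than a star, the only obstruction to control is the sign rule of Marshall, Lieb and Mattis \cite{Marshall,LM}.
We use Marin's description of the Lie algebra generated by transpositions \cite{Marin}, which describes what is reachable if negative weights are allowed.
To handle nonnegative weights we use the theory of invariant sets in flag manifolds due to San Martin and Tonelli \cite{SM,ST}.
The use of rank one subgroups to prove controllability appears in \cite{DS}.
Our contribution is the determination of the invariant cones and its consequences.
The exceptional role of bipartite graphs and cycles resembles Wilson's theorem on graph puzzles \cite{Wilson}, which we do not use.

Section~\ref{sec:prelim} collects the preliminaries.
Section~\ref{sec:model} introduces the model and two tests for invariant cones.
The cones are classified in Section~\ref{sec:class}, and the convergence rate is optimized in Section~\ref{sec:opt}.
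The appendix proves the facts on semigroups that we need.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Theory}

Graphs are finite, simple and connected, with $N\ge3$ vertices.
The colour classes of a bipartite graph are $P$ and $Q$, of sizes $p\le q$.
The \emph{claw} is the star with four vertices.
The \emph{fork} is the tree with edges $12,13,14,45$.
Every branched tree other than a star contains a fork.

The transposition of the ends of $e=ab$ is written $s_e$ or $s_{ab}$.
For edge weights $w$ we define the following elements of the group algebra $\R[S_N]$,
\[
X_w=\sum_e w_es_e,\qquad L_w=\sum_e w_e(1-s_e).
\]
On functions of one vertex, $L_w$ is the graph Laplacian.
Its largest eigenvalue there is $\lambda_N(w)$.

\subsection{Symmetric Group \& Young Diagrams}

For $\mu\vdash N$, let $V_\mu$ be the real irreducible module of $S_N$, with an invariant inner product.
Its dimension is $f_\mu$, and $f_\mu^\pm$ are the multiplicities of the eigenvalues $\pm1$ of a transposition.
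The conjugate partition satisfies $V_{\mu'}=V_\mu\otimes\mathrm{sgn}$.
A \emph{hook} is a partition $(N-r,1^r)$, and the hook $(N-1,1)$ is called \emph{standard}.
We use the rules of Young and Pieri and Young's orthogonal form \cite{JK}.
In particular:
\begin{itemize}
\item The restriction of $V_\mu$ to $S_{N-1}$ is the sum of the $V_\nu$ with $\nu$ obtained by removing a corner of $\mu$. We call these $\nu$ the \emph{constituents} of $\mu$.
\item $V_\mu$ has a nonzero vector fixed by a Young subgroup of type $c$ if and only if $\mu$ dominates $c$.
\item The induced graph of the partition $(N-j,j)$ has the $j$-subsets as vertices. We identify a subset with the product of the variables $y_i$ that it indexes. These monomials are an orthonormal basis of $\bigoplus_{i\le j}V_{(N-i,i)}$, and $V_{(N-j,j)}$ is spanned by the products of $j$ differences $y_a-y_b$ over disjoint pairs.
\end{itemize}
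If $N\ge5$ and $\mu$ is not a hook, then $f_\mu\ge N-1$.
Also $f_\mu^\pm\ge2$, because $\mu$ contains $(3,2)$ or $(2,2,1)$.
Let $\gamma_\mu$ be the mean eigenvalue of $1-s_e$ on $V_\mu$.
Frobenius' character formula gives
\begin{equation}\label{eq:frob}
\gamma_\mu\ge\frac{2}{N-1}\quad(\mu\ne(N)),\qquad
\gamma_{(N-j,j)}=\frac{2j(N-j+1)}{N(N-1)}.
\end{equation}

\subsection{The Lie Algebra of Transpositions}

Let $\g\subset\R[S_N]$ be the Lie algebra generated by the transpositions, and let $\Sigma$ be their sum.
The edges of any connected graph generate $\g$, since $[s,[s,x]]=2x-2sxs$ for a transposition $s$.
If $\mu=\mu'$, there is an orthogonal map $M$ of $V_\mu$ that anticommutes with every transposition.
Let $\mathfrak{osp}(V_\mu)$ be the Lie algebra of the form $\langle x,My\rangle$.

\begin{theorem}[Marin {\cite[Proposition 1, Theorem A and Section 4.2]{Marin}}]\label{thm:marin}
We have $\g=\R\Sigma\oplus\g'$, where the modules $V_\mu$ induce an isomorphism
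\[
\g'\cong\mathfrak{sl}(V_{(N-1,1)})\times\prod_{\{\mu,\mu'\},\ \mu\ne\mu'}\mathfrak{sl}(V_\mu)\times\prod_{\mu=\mu'}\mathfrak{osp}(V_\mu),
\]
and both products run over partitions that are not hooks.
If $\mu=\mu'$ has $b$ diagonal boxes, the form is symmetric of split signature when $(N-b)/2$ is even, and alternating otherwise.
\end{theorem}

As $\g'$-modules, $V_{\mu'}$ and $V_\mu$ are dual.
On a hook $V_{(N-r,1^r)}=\ext^rV_{(N-1,1)}$, the operator $1-s_e$ is the derivation induced by its action on the standard module.

All the factors are split, and we use their usual structure theory \cite{Knapp}.
Fix a Cartan subalgebra $\fa=\R\Sigma\oplus\fa'$ consisting of symmetric operators, and a system of simple roots.
The element $X_w$ is conjugate to a unique dominant element $H(X_w)\in\fa$.
The values of the weights of a module at $H(X_w)$ are the eigenvalues of $X_w$.

Each simple root $\alpha$ has a fundamental module $W_\alpha$, with an inner product for which the transpositions act symmetrically.
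The scalar by which $\Sigma$ acts on $W_\alpha$ is immaterial.
For $\mathfrak{sl}(V_\mu)$, including $\mathfrak{osp}(V_{(2,2)})=\mathfrak{sl}_2$, we refer to the $k$-th simple root as \emph{index $k$ of $\mu$}, for $1\le k<f_\mu$.
Its module is $\ext^kV_\mu$ and its fundamental weight is $\omega_k$.
We put $\omega_0=\omega_{f_\mu}=0$.
Index $k$ of $\mu$ is the same root as index $f_\mu-k$ of $\mu'$.
For the other self-conjugate factors write $f_\mu=2m$.
In the symplectic case the fundamental modules are the highest components of $\ext^kV_\mu$ for $k\le m$.
In the orthogonal case they are $\ext^kV_\mu$ for $k\le m-2$ and the two half-spin modules.

Let $\Gamma$ be the connected subgroup of the units of $\R[S_N]$ with Lie algebra $\g$.
It acts on each $W_\alpha$ up to sign.
Its flag manifold $\cF$ is the quotient by the standard Borel subgroup, with base point $F_0$.
The \emph{$\alpha$-circles} are the curves
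\[
\{g\exp(\theta(E_\alpha-E_{-\alpha}))F_0:\ 0\le\theta\le\pi\},\qquad g\in\Gamma,
\]
where $E_{\pm\alpha}$ are the standard root vectors.
At $\theta=\pi$ the exponential multiplies a vector of weight $\eta$ by $(-1)^{\langle\eta,\alpha^\vee\rangle}$.
An element of $\Gamma$ fixing a flag is triangular with respect to it.
Its diagonal part is $\exp H$ up to signs, and we call $H\in\fa$ its \emph{exponent} at that flag.

\section{Continuous Time Quantum Consensus with Switching}\label{sec:model}

\subsection{Lindblad Master Equation}

Place a qudit of dimension $d\ge2$ at each vertex of $G$, and let $U_e$ swap the qudits at the ends of $e$.
A \emph{schedule} is a measurable family of weights $w_e(t)\ge0$ with $\sum_ew_e(t)\le D$.
The state evolves by
\begin{equation}\label{eq:master}
\frac{d\rho}{dt}=\sum_ew_e(t)\left(U_e\rho U_e^\dagger-\rho\right).
\end{equation}
Let $\Phi_t$ be the channel $\rho(0)\mapsto\rho(t)$, and let $\Phi_*$ be the average over all permutations.
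The optimal convergence rate is
\[
r_d(G)=\sup_{\text{schedules}}\ \liminf_{t\to\infty}\ -\frac1t\log\|\Phi_t-\Phi_*\|.
\]
It does not depend on the norm.
We use the operator norm for the Hilbert--Schmidt inner product.

The operators on the $N$ qudits form the $S_N$-module $(\mathbb{C}^{d^2})^{\otimes N}$, and \eqref{eq:master} reads $\dot\rho=-L_{w(t)}\rho$.
By Schur--Weyl duality,
\begin{equation}\label{eq:norm}
\|\Phi_t-\Phi_*\|=\max\left\{\|\Phi_t|_{V_\mu}\|:\ \mu\ne(N),\ \mu\text{ has at most }d^2\text{ rows}\right\}.
\end{equation}

Let $\cS\subset\Gamma$ be the semigroup of finite products $g=\prod_i\exp(t_is_{e_i})$, with $t_i\ge0$ and $e_i$ an edge of $G$.
On the trivial module $g$ acts by $e^\tau$, where $\tau=\sum_it_i$.
The schedule that gives the whole budget to the edges $e_i$ in turn has duration $\tau/D$ and channel $e^{-\tau}g$.

\subsection{Free \& Blocked Roots}

An \emph{acute cone} is a nonzero closed convex cone $K$ with $\langle u,v\rangle\ge0$ for all $u,v\in K$.
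A simple root $\alpha$ is \emph{blocked} for $G$ if $W_\alpha$ contains an acute cone that is invariant under $\exp(ts_e)$ for all $t\ge0$ and all edges $e$.
Otherwise it is \emph{free}.
A root that is free for a connected spanning subgraph is free for $G$.
The next lemma is a version of results in \cite{SM,ST}, and is proved in the appendix.

\begin{lemma}\label{lem:flag}
\begin{enumerate}
\item[(a)] There is a nonempty closed set $\Lambda\subset\cF$ that lies in the closure of every $\cS$-orbit and is a union of $\alpha$-circles for every free $\alpha$.
\item[(b)] There is a closed convex cone $\cC\subset\fa$ with the following properties. It is invariant under the reflections in the free roots. It contains an open set of dominant elements and all $H(X_w)$ with $w\ge0$. Each $H\in\cC$ is a limit of points $H'$ for which some positive multiple of $H'$ is the exponent of an element of $\cS$ at a flag.
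\item[(c)] If all simple roots are free, then $\exp(t_0\Sigma)\in\inte\cS$ for some $t_0>0$.
\end{enumerate}
\end{lemma}

A blocking cone $K$ spans $W_\alpha$, by irreducibility.
We say that a line \emph{meets} $K$ if it contains a nonzero vector of $K$.
If a map preserving $K$ has a simple eigenvalue of strictly largest modulus, iteration shows that its eigenline meets $K$.
By Trotter's formula this applies to $\exp X_w$ for $w\ge0$.
A \emph{leading line} is a one dimensional top eigenspace of such an $X_w$ on $W_\alpha$, or a limit of such lines.
Leading lines meet $K$, which gives the first test.

\begin{lemma}\label{lem:loop}
If $v_1,\dots,v_r$ span leading lines and $\langle v_1,v_2\rangle\cdots\langle v_{r-1},v_r\rangle\langle v_r,v_1\rangle<0$, then $\alpha$ is free.
\end{lemma}

\subsection{Removing a Vertex}\label{sec:remove}

Let $N\ge4$, and let $B$ be a connected graph obtained from $G$ by removing one vertex.
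Objects belonging to $B$ carry the subscript $B$.
Let $\mu\vdash N$ be the standard partition, its conjugate, or a partition that is not a hook.

The weights of $V_\mu$ with respect to $\fa_B$ are distinct.
This is clear in the first two cases.
In the third, at most one constituent is a hook, and none has dimension one.
By Theorem~\ref{thm:marin}, each simple factor of $\g_B'$ acts on at most one constituent, or on one dual pair of dimension greater than two.
After the norm on each factor is rescaled, the weights restricted to $\fa_B'$ are distinct points of a sphere.
So in the third case we also see that \emph{no three weights are collinear}.

Call $H$ \emph{generic} if it is a strictly dominant interior point of $\cC_B$ at which these weights take distinct values.
Generic points are dense in the dominant part of $\cC_B$.
Let $\alpha$ be a simple root of the factor of $\g'$ acting on $V_\mu$.
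A generic $H$ is regular for that factor, so its top eigenspace on $W_\alpha$ is a line $\ell_H$.
Let $\eta_H$ be the $\fa_B$-weight of this line.
The Borel subgroup of $\Gamma_B$ preserves $\ell_H$, so $\ell_H(gF_0)=g\ell_H$ defines an equivariant family of lines over $\cF_B$.

\begin{lemma}\label{lem:parity}
Suppose that $\alpha$ is blocked for $G$ by a cone $K$, and that $H$ is generic.
Then $\ell_H(F)$ meets $K$ for every $F\in\Lambda_B$.
Moreover $\langle\eta_H,\beta^\vee\rangle$ is even for every root $\beta$ that is free for $B$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flag}(b), some $g\in\cS_B$ has exponent $tH'$ at a flag $F$, with $t>0$ and $H'$ close to $H$.
Its dominant eigenline on $W_\alpha$ is $\ell_H(F)$, which therefore meets $K$.
The set of flags with this property is closed and $\cS_B$-invariant, so it contains $\Lambda_B$.
Now transport a nonzero vector of $K$ around a $\beta$-circle in $\Lambda_B$.
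It stays in $K\cup(-K)$, and hence in $K$, because $K\cap(-K)=\{0\}$.
It returns multiplied by $(-1)^{\langle\eta_H,\beta^\vee\rangle}$, so this sign is positive.
\end{proof}

When $W_\alpha\subset\ext^kV_\mu$, the weight $\eta_H$ is the sum of the $k$ weights of $V_\mu$ that are largest at $H$.
Let $k_\nu$ be the number of these that belong to the constituent $\nu$.
Suppose that $\mu\ne\mu'$ and that index $k$ of $\mu$ is blocked.
Then no two constituents are conjugate, and Lemma~\ref{lem:parity} gives
\begin{equation}\label{eq:rule}
\text{$k_\nu$ is $0$, $f_\nu$, or an index of $\nu$ blocked for $B$,}
\end{equation}
whenever the factor acting on $V_\nu$ is $\mathfrak{sl}(V_\nu)$.
If instead that factor is $\mathfrak{osp}(V_\nu)$ and all its simple roots are free, the lemma gives $k_\nu\in\{0,f_\nu/2,f_\nu\}$.

\section{Classification of the Blocked Roots}\label{sec:class}

\begin{theorem}\label{thm:class}
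Let $G$ be branched.
\begin{enumerate}
\item[(i)] If $G$ is bipartite and is not a star with $N\ge5$, its blocked roots are exactly the last indices of the partitions $(N-j,j)$, $1\le j\le p$.
\item[(ii)] If $G$ is not bipartite, all simple roots are free.
\end{enumerate}
\end{theorem}

The proof occupies this section.

\subsection{Partitions with Two Rows}

Let $\mu=(N-j,j)$ with $1\le j\le N/2$, and put $\Pi_e=(1-s_e)/2$.
Index $k$ of $\mu'$ is blocked if and only if $\ext^kV_\mu$ contains an acute cone preserved by the maps $\exp(t\Pi_e)$, $t\ge0$.
Here a map $A$ of $V_\mu$ is said to preserve the cone if $\ext^kA$ does.

\begin{lemma}\label{lem:two}
Let $G$ be bipartite.
\begin{enumerate}
\item[(a)] Index $1$ of $\mu'$ is blocked if and only if $j\le p$.
\item[(b)] If $G$ is branched, $N\ge5$ and $j\ge2$, then index $2$ of $\mu'$ is free.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $y_i$ by $-y_i$ for all $i\in P$.
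After this \emph{sign change}, due to Marshall \cite{Marshall}, each $\Pi_e$ has nonnegative entries in the monomial basis.
If $j\le p$, a product of $j$ differences $y_b-y_a$ over disjoint pairs with $a\in P$ and $b\in Q$ becomes a nonnegative vector.
The nonnegative vectors of $V_\mu$ then form a blocking cone.

For the other assertions we show how to remove two vertices.
Suppose that $K$ is an invariant acute cone spanning $\ext^kV_\mu$.
It is preserved by $\Pi_e=\lim_{t\to\infty}e^{-t}\exp(t\Pi_e)$.
The antisymmetrizer on three points vanishes on $V_\mu$, which gives the familiar teleportation identity $\Pi_{ca}\Pi_{cb}=\frac12s_{ab}\Pi_{cb}$.
Fix a vertex $c$ of degree at least two and a neighbour $a$.
Let $b,b'$ denote distinct further neighbours of $c$, and let $z\ne c$ denote a neighbour of $a$.
Repeated use of the identity gives
\begin{equation}\label{eq:tele}
\Pi_{ca}\Pi_{cb}\Pi_{cb'}\Pi_{ca}=\tfrac18s_{bb'}\Pi_{ca},\qquad
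\Pi_{ca}\exp(t\Pi_{az})\Pi_{cb}\Pi_{ca}=\tfrac14\exp(t\Pi_{bz})\Pi_{ca}.
\end{equation}
For the permutations of the remaining $N-2$ vertices, the image of $\Pi_{ca}$ is $V^\circ=V_{(N-j-1,j-1)}$.
The cone $K^\circ=K\cap\ext^kV^\circ$ is the projection of $K$, so it spans $\ext^kV^\circ$.
By \eqref{eq:tele} it is preserved by all permutations of the remaining neighbours of $c$.

If $G$ is a star with centre $c$, then all of $S_{N-2}$ preserves $K^\circ$.
Otherwise, form $G^\circ$ by deleting $a$ and $c$ and joining each remaining neighbour of $c$ to every vertex at distance two from $c$.
This graph is connected and bipartite, with classes of sizes $p-1$ and $q-1$.
By \eqref{eq:tele} and conjugation by the available permutations, $K^\circ$ is invariant for all its edges.

Let $k=1$ and $j>p$.
After $p-1$ reductions the graph is a star.
One more gives an acute cone in $V_{(q-j,j-p)}$ preserved by $S_{q-p}$.
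Summing an orbit in this cone gives a nonzero fixed vector in a nontrivial irreducible module, which is impossible.
This proves (a).

For (b) we use induction on $N$, choosing $c$ of degree at least three.
Note that $\dim V^\circ\ge2$.
If $G$ is a star, we obtain a nonzero fixed vector in $\ext^2V^\circ$.
This is impossible because $V^\circ$ is absolutely irreducible and orthogonal.
Otherwise $b$ and $b'$ have the same neighbours in $G^\circ$, and $s_{bb'}$ preserves $K^\circ$.
There are three cases.
If $j=2$, then $V^\circ$ is standard.
For a common neighbour $z$, the top two eigenvectors of $\Pi_{bz}+\Pi_{b'z}$ span the same plane as $y_b-y_z$ and $y_{b'}-y_z$.
The line of their exterior product meets $K^\circ$ and is reversed by $s_{bb'}$, a contradiction.
If $V^\circ=V_{(2,2)}$, then $s_{bb'}$ acts as $-1$ on $\ext^2V^\circ$, again a contradiction.
In the remaining case $j-1\ge2$ and $N-2\ge5$.
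A path or cycle of this size has no two vertices with the same neighbours.
So $G^\circ$ is branched, and the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:odd}
If $G$ is not bipartite, index $1$ of $\mu'$ is free for every $j$.
\end{lemma}

\begin{proof}
First let $G$ be an odd cycle.
For a matching of $j$ edges $\{i,i+1\}$, the product of the differences $y_i-y_{i+1}$ spans the top eigenspace of the sum of the corresponding $\Pi_e$ on $V_\mu$.
Advancing one edge by one step onto an uncovered vertex gives a vector whose inner product with the previous one is negative.
Start with the edges at $i=1,3,\dots,2j-1$.
Advance the last edge by $N-2j$ steps.
Then advance every edge by one step, beginning at the front, and do this once more.
The original matching is recovered after $N$ steps.
Since $N$ is odd, Lemma~\ref{lem:loop} applies.

A general $G$ has a spanning subgraph obtained from an odd cycle by adding leaves one at a time.
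At each step let $B$ be the previous graph.
The constituents of $\mu'$ have at most two columns.
Take a generic $H$ near $H(X_w)$, with $w$ positive on $B$.
The sign module, if present, has strictly the lowest weight, so the largest weight lies in a constituent with two columns.
Its index $1$ is free by induction, and \eqref{eq:rule} completes the step.
For $\mu=(2,2)$ the same conclusion follows directly from Lemma~\ref{lem:parity}.
\end{proof}

\subsection{The Standard Partition \& Networks with $N=4$ and $5$ Vertices}

To prove Theorem~\ref{thm:class}(i), we may replace $G$ by a branched spanning tree.
It has the same colour classes, and it is a star only if $G$ is.
By Lemma~\ref{lem:two}(a) the listed roots are blocked, so it remains to show that the others are free.

For every branched tree, the indices $1,\dots,N-3$ of the standard partition are free.
Indeed, for each leaf $a$, positive weights on $G-a$ show that $y_a-\frac1N\sum_iy_i$ spans a leading line.
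There are at least three leaves, and these vectors have pairwise inner product $-1/N$.
So index $1$ is free.
For $2\le k\le N-3$, remove a leaf so that $B$ is branched, and take a generic $H$ near $H(X_w)$ with $w$ positive on $B$.
The largest weight belongs to the trivial constituent, so $k_{(N-2,1)}=k-1$.
Induction and \eqref{eq:rule} show that index $k$ is free.

For the claw, the only other factor is that of $(2,2)$, which is covered by Lemma~\ref{lem:two}(a).

For the fork, the only other factor is that of $(3,2)$, of dimension $5$.
Index $3$ is free by Lemma~\ref{lem:two}(b).
Index $1$ is free by \eqref{eq:rule}, since for the claw it is free in both $(3,1)$ and $(2,2)$.
For index $2$, let $Y\subset V_{(3,2)}$ be the fixed space of $s_{45}$.
Under the permutations of $\{1,2,3\}$ it is the permutation module $\R^3$.
Let $Y_{ab}\subset Y$ be the plane fixed by $s_{ab}$.
The planes $Y_{12}$ and $Y_{13}$ are the top eigenspaces of $s_{45}+s_{12}$ and $s_{45}+s_{13}$, so they give leading lines in $\ext^2V_{(3,2)}$.

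We claim that $Y_{23}$ also does.
Let $v$ be a unit vector fixed by the permutations of $\{1,4,5\}$.
It is unique up to sign and is fixed by $s_{23}$.
The compression of $s_{14}$ to $Y$ is $(s_{14}+s_{15})/2$, which equals $1$ on $v$ and $-1/2$ on $Y\cap v^\perp$.
No vector of $V_{(3,2)}$ is symmetric in four points, so $(1+s_{21}+s_{24}+s_{25})v=0$.
Hence $\langle v,s_{12}v\rangle=\langle v,s_{13}v\rangle=-1/3$.
The operator $s_{12}+s_{13}$ has trace $2$ on $Y$ and eigenvalue $1$ on the normal of $Y_{23}$.
Its Rayleigh quotient on $Y_{23}\cap v^\perp$ is therefore $5/3>1$.
For small $\varepsilon>0$, the compression of $X=s_{14}+\varepsilon(s_{12}+s_{13})$ to $Y$ thus has a simple lowest eigenvalue, with eigenvector normal to $Y_{23}$.
As $\delta\downarrow0$, the span of the top two eigenvectors of $s_{45}+\delta X$ tends to $Y_{23}$, proving the claim.

The three planes have normals $(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$, whose pairwise inner products are negative.
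Under the isometry $\ext^2Y\cong Y$, Lemma~\ref{lem:loop} shows that index $2$ is free.

\subsection{Networks with $N\ge6$ Vertices}

We use induction on $N$.
Remove a leaf of the tree $G$ so that $B$ still contains a fork.
The only roots that can be blocked for $B$ are last indices of partitions with two rows, or equivalently first indices of partitions with two columns.
Let $\mu\vdash N$ be a partition that is not a hook.
Put $H_0=H(s_e)$ for an edge $e$ of $B$.
All weights of $V_\mu$ are $\pm1$ at $H_0$.

The partition $\mu$ has a hook constituent only if $\mu=(a,2,1^b)$.
For $a\ge3$ and $b\ge1$ we use the following \emph{forest weighting}.
Choose a path with three edges in $B$.
Give weight one to $a$ edges of $B$, including the two outer edges of the path and excluding its middle edge.
The resulting spanning forest has $b+1$ components, at least two of them nontrivial.
Their sizes form a partition dominated by $(a,2,1^{b-1})$.
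The other constituents have $b+2$ rows, so they have no vector fixed by the forest.
Hence the largest eigenvalue of this weighting on $V_\mu$ is attained only in the constituent $(a,2,1^{b-1})$.

\subsubsection*{First Category: $\mu\ne\mu'$}

Suppose that index $k$ of $\mu$ is blocked.
After replacing $(\mu,k)$ by $(\mu',f_\mu-k)$ if necessary, we may assume $k\le f_\mu^+$.
Let $\nu$ be a constituent that is not a hook.
By \eqref{eq:rule} and the remark following it, at each generic $H$ one of the following holds:
\begin{itemize}
\item $\nu$ is \emph{low}: $k_\nu=0$, or $k_\nu=1$ and $\nu$ has two columns;
\item $\nu$ is \emph{middle}: $\nu=\nu'$ and $k_\nu=f_\nu/2$;
\item $\nu$ is \emph{high}: $k_\nu=f_\nu$, or $k_\nu=f_\nu-1$ and $\nu$ has two rows.
\end{itemize}
The alternative does not depend on $H$.
Indeed, two generic points can be joined, within the interior of the dominant part of $\cC_B$, by a path that crosses the hyperplanes of equal weights one at a time.
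No three weights are collinear, so $k_\nu$ changes by at most one at each crossing.
Values from different alternatives differ by at least two.

Near $H_0$ we have $k_\nu\le f_\nu^+\le f_\nu-2$, so no constituent is high.
Suppose that $\sigma$ is middle.
Then there is another constituent $\nu$ that is not a hook.
Otherwise $\mu$ would be $(N-2,2)$, its conjugate, or a rectangle that is not a square, and $\sigma$ would not be self-conjugate.
Since $\mu\ne\mu'$, we have $\nu\ne\nu'$, so $\nu$ is low.
Average $H_0$ over the Weyl group of $\mathfrak{osp}(V_\sigma)$.
This gives a dominant point of $\cC_B$ at which the weights of $V_\sigma$ vanish and the others are unchanged.
At a generic point nearby, the $k$ largest weights include one near $0$, and hence all those near $1$.
Thus $k_\nu\ge f_\nu^+\ge2$, a contradiction.
So every constituent that is not a hook is low.

If $\mu$ has at least three columns, this is impossible, as the following cases show.
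\begin{itemize}
\item If no constituent is a hook, give weight one to two adjacent edges of $B$. The top eigenspace consists of the vectors symmetric in three points. It lies in the constituents with at least three columns, and at least one of these exists. At a generic point nearby, one of them has $k_\nu\ge1$.
\item If $\mu=(a,2,1^b)$ with $b\ge1$, then near the forest weighting $k_{(a,2,1^{b-1})}\ge1$.
\item If $\mu=(N-2,2)$, use a spanning forest of $B$ with two components, both nontrivial. Its top eigenspace consists of one line in each constituent. Since $k_{(N-3,2)}=0$, we get $k=k_{(N-2,1)}=1$, contradicting \eqref{eq:rule}.
\end{itemize}
Hence $\mu=(N-j,j)'$ with $j\ge2$.
It has at most two constituents.
Near $H_0$ each has $k_\nu\le1$, since the possible hook $(2,1^{N-3})$ has $f_\nu^+=1$.
So $k\le2$, and Lemma~\ref{lem:two} gives $k=1$ and $j\le p$, as required.

\subsubsection*{Second Category: $\mu=\mu'$}

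We show that all simple roots of $\mathfrak{osp}(V_\mu)$ are free.
If $\mu$ is a square, it has a single constituent, which is self-conjugate with the same form.
The two factors and their fundamental modules then coincide, and the claim follows from the induction hypothesis.

Otherwise $\mu$ has constituents $\nu\ne\nu'$ obtained by removing two mirror corners, and these are not hooks.
Write $f=f_\nu$ and $f_\mu=2m$.
The weights of $V_\mu$ occur in opposite pairs, and $V_{\nu'}=MV_\nu$.
A constituent with two rows or two columns occurs only for $\mu=(3,2,1)$.
In that case the form is symmetric and we take $\nu=(3,2)$.
In every other case, all simple roots of the constituents that are not hooks are free for $B$.

\medskip\noindent\emph{Modules contained in $\ext^kV_\mu$ with $k<m$.}
Average $H_0$ with its reflection in the free index $f_\nu^+$ of $\nu$.
Two weights of $V_\nu$ become zero, while at least one remains $1$ and at least one remains $-1$.
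If $\mu$ has no hook constituent, move the components in all other factors acting on $V_\mu$ slightly towards their Weyl averages.
Their weights then have modulus in $(1/2,1)$.
If $\mu=(a,2,1^{a-2})$, take $\nu=(a,2,1^{a-3})$ and instead add a small positive multiple of $H(X_w)$ for the forest weighting.

Choose a generic $H$ nearby.
The pair of weights of smallest modulus belongs to $V_\nu\oplus V_{\nu'}$.
The largest weight belongs to $V_\nu$, after exchanging the names $\nu$ and $\nu'$ if necessary in the case without a hook.
Since $k<m$, it follows that
\[
1\le k_\nu<f-k_{\nu'}.
\]
Also $k_\nu\ne f-1$.
Otherwise the $k$ largest weights would include one near $0$, and hence a weight of $V_{\nu'}$ near $1$, contradicting the last inequality.
Thus $k_\nu$ is a free index of $\nu$.
The component of $\eta_H$ in this factor is $\omega_{k_\nu}+\omega_{f-k_{\nu'}}$, whose pairing with the coroot of index $k_\nu$ is $1$.
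By Lemma~\ref{lem:parity} the root is free.

\medskip\noindent\emph{Half-spin modules.}
Here $\eta_H$ is half the sum of one weight from each opposite pair.
The chosen weight is the positive one, except possibly in the pair of smallest modulus.
Its component in the factor of $\nu$ is therefore $\omega_r$, where $r$ differs by at most one from the number of positive weights of $V_\nu$.
Near $H_0$ we have $1\le r\le f-1$, so Lemma~\ref{lem:parity} applies unless $\mu=(3,2,1)$.
In that case $B$ is the fork, and we take $H$ near $H(s_{12}+s_{13}+2s_{45})$.
This operator has eigenvalues $4,3,1,-1,-3$ on $V_{(3,2)}$ and has a zero eigenvalue on $V_{(3,1,1)}$.
Hence $r=3$ for both half-spin modules, and this index is free.

\medskip\noindent\emph{The symplectic case with $k=m$.}
Suppose that $K$ is a blocking cone, and put $r=f_\nu^+$.
Take one generic point near $H_0$.
Take a second near the point obtained from $H_0$ by replacing three consecutive weights $1,1,-1$ of $V_\nu$ by their average.
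At these points $V_\nu$ has $r$ and $r+1$ positive weights respectively.
The weights outside $V_\nu\oplus V_{\nu'}$ have the same signs at both.

By Lemma~\ref{lem:flag}(a), we may vary the $\nu$-component of a flag in $\Lambda_B$ arbitrarily while keeping its other components fixed.
Describe this component by a positively oriented orthonormal basis $x_1,\dots,x_f$ of $V_\nu$.
The two lines given by Lemma~\ref{lem:parity} are spanned by $Mx\wedge\zeta$ and $x\wedge\zeta$, where
\[
x=x_{r+1},\qquad \zeta=x_1\wedge\dots\wedge x_r\wedge Mx_{r+2}\wedge\dots\wedge Mx_f\wedge\zeta_0,
\]
and $\zeta_0$ is a fixed unit decomposable vector coming from the other constituents.
The set of these bases is connected.
So there are two fixed signs with which the two vectors lie in $K$ for every basis.

Let $s$ be the transposition of the edge at the removed leaf.
The two vectors are orthogonal, and $\exp(ts)$ preserves the acute cone $K$.
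Differentiating at $t=0$ shows that the quadratic form $\langle Mx,sx\rangle$ is semidefinite on $V_\nu$.
A transposition disjoint from $s$ preserves $V_\nu$, commutes with $s$ and anticommutes with $M$.
It reverses the sign of this form, so the form vanishes.
Since $M^T=-M$, the bilinear form $\langle Mx,sy\rangle$ is symmetric, and thus $sV_\nu\perp V_{\nu'}$.
Label the vertices so that $s=(N-1,N)$ and $N$ is the removed leaf.
In Young's orthogonal form, $s$ has a nonzero entry between two tableaux that differ by exchanging $N-1$ and $N$ in the two mirror corners.
This is a contradiction, and Theorem~\ref{thm:class}(i) is proved.

\subsection{Networks That Are Not Bipartite}

Choose a branched spanning tree of $G$.
If it is a star with $N\ge5$, then $G$ has an edge between two of its leaves.
Exchanging this edge for one spoke gives a branched spanning tree that is not a star.
By part (i), only last indices of partitions with two rows can be blocked for $G$.
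Lemma~\ref{lem:odd} shows that these are free, which proves Theorem~\ref{thm:class}(ii). \qed

\section{Optimization of the Convergence Rate}\label{sec:opt}

\subsection{Emulation of the Complete Graph}

Let $\Psi_T$ be the channel at time $T$ of the complete graph with constant weights $D/\binom N2$.

\begin{theorem}\label{thm:emulation}
For a connected graph $G$ with $N\ge4$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is neither bipartite nor a cycle.
\item[(ii)] For every sufficiently large $T$ there is a schedule on $G$ with $\Phi_T=\Psi_T$ for all $d$. It uses one edge at a time and switches finitely often.
\item[(iii)] For some $d\ge2$ and $T>0$, some schedule on $G$ produces the channel $\Psi_T$.
\end{enumerate}
In this case $r_d(G)=2D/(N-1)$ for all $d\geq2$, and a periodic schedule attains this rate.
Moreover there is a constant $C$, depending only on $G$, with the following property.
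For arbitrary real weights $v$ on all pairs of vertices, the map $\exp(-L_v)\Psi_T$ is produced by a schedule on $G$ whenever $DT\ge C(1+\|v\|_1)$.
\end{theorem}

\begin{proof}
Assume (i), so that $G$ is branched.
By Theorem~\ref{thm:class} and Lemma~\ref{lem:flag}(c), there is a neighbourhood $O$ of the identity with $\exp(t_0\Sigma)O\subset\cS$.
Choose $\delta>0$ such that $\exp(t\Sigma)\in O$ for $|t|\le\delta$.
We have $\exp X_v\in O^r$ for an integer $r\le C_1(1+\|v\|_1)$.
Since $\Sigma$ is central, $\exp(nt_0\Sigma)O^n\subset\cS$ for all $n$.
Therefore
\[
\exp(X_v)\exp(t\Sigma)\in\cS\qquad\text{whenever } n\ge r\text{ and }|t-nt_0|\le(n-r)\delta.
\]
These intervals overlap once $n-r\ge t_0/\delta$, so they cover all $t\ge C_2(1+\|v\|_1)$.
Taking $t=DT/\binom N2$ and dividing by the value on the trivial module gives the last assertion.
For $v=0$ that value is $e^{DT}$, so the schedule has duration $T$.
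This proves (ii), which implies (iii).

Assume (iii).
The module of functions of one vertex occurs for every $d\ge2$.
On it $\Psi_T=aI+bJ$, where $a,b>0$ and $J$ is the matrix of ones.
All off-diagonal entries of its inverse are negative.
If $G$ is bipartite, the inverse of the propagator of any schedule is nonnegative after the sign change.
Two vertices of the same colour give a contradiction.
If $G$ is a cycle, number its vertices cyclically.
The derivation induced by $-L_w$ on $\ext^3\R^N$ has nonnegative off-diagonal entries, because the edge $\{N,1\}$ moves an index past two others.
So all $3\times3$ minors of the propagator are nonnegative.
But the minor of $aI+bJ$ with rows $1,2,3$ and columns $1,3,4$ is $-a^2b$.
This proves (i).

Finally, $\Psi_T$ acts on $V_\mu$ by $\exp(-DT\gamma_\mu)$.
By \eqref{eq:frob}, repeating the schedule in (ii) gives the rate $2D/(N-1)$.
For any schedule, the determinant of $\Phi_t$ on the standard module is at least $e^{-2Dt}$.
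Its norm there is at least $e^{-2Dt/(N-1)}$, so no schedule is faster.
\end{proof}

As an example, take the lollipop formed by a triangle and a tail.
Using the distance from the end of the tail as a test function shows that constant weights give a rate $O(D/N^3)$.
Switching improves the rate by a factor of order at least $N^2$.

\subsection{Bipartite Topologies}

Let $E(w)$ be the largest eigenvalue of $L_w$ on the induced graph of the partition $(q,p)$.
Up to an affine change, it is the ground state energy of the spin-$\frac12$ Heisenberg antiferromagnet with couplings $w$ \cite{LM}.

\begin{theorem}\label{thm:rate}
Let $G$ be branched and bipartite, with colour classes of sizes $p\le q$, and let $d\ge2$.
Then
\begin{equation}\label{eq:rate}
\frac{r_d(G)}{D}=
\begin{cases}
\displaystyle\max_w\ \frac{2-\lambda_N(w)}{N-2} & \text{if } d^2<q,\\[3mm]
\displaystyle\max_w\ \min\left\{\frac{2-\lambda_N(w)}{N-2},\ 2-E(w)\right\} & \text{if } d^2\ge q,
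\end{cases}
\end{equation}
where the maxima are over $w\ge0$ with $\sum_ew_e=1$.
Periodic schedules approach this rate.
\end{theorem}

Both objectives are concave, so \eqref{eq:rate} is a convex program.

\begin{proof}
\emph{Upper bound.}
Fix a schedule and a time $t$.
Let $\tau\le Dt$ be the total weight used up to time $t$, which we may assume positive.
Define $w$ by $\tau w=\int_0^tw(u)\,du$.
Consider the induced graph of $(N-j,j)$ after the sign change.
There $\Phi_t^{-1}$ is the propagator of $\dot x=A(u)x$, where $A(u)=L_{w(t-u)}$ is symmetric with nonnegative entries.
Let $v\ge0$ be a unit top eigenvector of $L_w$, with eigenvalue $\theta$.
For a positive solution $x$, the inequality of arithmetic and geometric means gives
\[
\frac{d}{du}\sum_iv_i^2\log x_i=\sum_{i,l}A_{il}v_i^2\frac{x_l}{x_i}\ge\sum_{i,l}A_{il}v_iv_l.
\]
The right side integrates to $\tau\theta$.
Repeating the interval shows that $\Phi_t^{-1}$ has spectral radius at least $e^{\tau\theta}$ on this induced graph.

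For $j=1$, it follows that $\Phi_t$ has an eigenvalue of modulus at most $e^{-\tau\lambda_N(w)}$ on the standard module.
Its determinant there is $e^{-2\tau}$.
So one of the other $N-2$ eigenvalues has modulus at least $\exp(-\tau(2-\lambda_N(w))/(N-2))$.

For $j=p$ we follow \cite{LM}.
Sum $\prod_{a\in P}(y_{\phi(a)}-y_a)$ over all injections $\phi:P\to Q$.
The sum lies in $V_{(q,p)}$ and is strictly positive after the sign change.
A nonnegative Perron eigenvector of $\Phi_t^{-1}$ therefore has a nonzero component in $V_{(q,p)}$.
So $\Phi_t^{-1}$ has spectral radius at least $e^{\tau E(w)}$ on $V_{(q,p)}$.
Conjugating a partition replaces $1-s_e$ by $2-(1-s_e)$, whence
\[
\Phi_t|_{V_{\mu'}}=e^{-2\tau}\left(\Phi_t^{-1}|_{V_\mu}\right)^T.
\]
Thus $\Phi_t$ has norm at least $e^{-\tau(2-E(w))}$ on $V_{(q,p)'}$.
This partition has $q$ rows, and the upper bound follows from \eqref{eq:norm}.

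\medskip\noindent\emph{Lower bound.}
Fix $w\ge0$ of total weight one, and put $\gamma=(2-\lambda_N(w))/(N-2)$.
The test function equal to $1/p$ on $P$ and $-1/q$ on $Q$ gives
\begin{equation}\label{eq:test}
\lambda_N(w)\ge\frac1p+\frac1q\ge\frac4N,\qquad\text{so}\qquad\gamma\le\frac2N.
\end{equation}
For a star the first inequality gives $\gamma\le1/(N-1)$.
Uniform constant weights attain the rate $D/(N-1)$ by \cite{CLR}, which settles this case.

Otherwise, let $H\in\cC$ be the average of $H(X_w)$ over the group generated by the reflections in the free roots.
We use Theorem~\ref{thm:class} to bound $1-\xi(H)$ for the weights $\xi$ of each nontrivial $V_\mu$.
\begin{itemize}
\item On the standard module these numbers are $\gamma$, repeated $N-2$ times, and $\lambda_N(w)\ge\gamma$. On the other hooks they are sums of these.
\item If $\mu$ is not a hook and its factor has no blocked root, they all equal $\gamma_\mu$. This is at least $\gamma$ by \eqref{eq:frob} and \eqref{eq:test}.
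\item If $\mu=(N-j,j)$ with $2\le j\le p$, the largest eigenvalue of $L_w$, which is at most $2$, is kept and the others are averaged. Since $\gamma_\mu\ge4/N$ and $f_\mu\ge N-1$, the average is at least $(f_\mu\gamma_\mu-2)/(f_\mu-1)\ge2/N\ge\gamma$.
\item If $\mu=(N-j,j)'$ with $2\le j\le p$, they are at least $2-E(w)$. These partitions have at least $q$ rows, so they do not occur when $d^2<q$.
\end{itemize}
By Lemma~\ref{lem:flag}(b), some $g\in\cS$ has exponent $tH'$ with $H'$ arbitrarily close to $H$.
Its eigenvalues have moduli $e^{t\xi(H')}$, and its total weight $\tau$ has $\tau/t$ arbitrarily close to $1$.
Repeating its schedule gives a rate arbitrarily close to $D\min_\xi(1-\xi(H))$, where $\xi$ ranges over the weights of the modules in \eqref{eq:norm}.
Maximizing over $w$ completes the proof.
\end{proof}

\subsection{Dependence on the Qudit Dimension}

\begin{corollary}\label{cor:d}
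Let $G$ be branched and bipartite, and let $d\ge2$.
\begin{enumerate}
\item[(a)] $D/(N-1)\le r_d(G)\le2D/N$.
\item[(b)] Suppose that $G$ has a perfect matching. If this matching is unique and $d^2\ge N/2$, then $r_d(G)<2D/N$. In all other cases $r_d(G)=2D/N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For adjacent edges $e$ and $e'$ we have $(1-s_e)+(1-s_{e'})\le3$ on every module with at most two rows.

(a) The upper bound is \eqref{eq:test}, and stars were treated above.
Any other $G$ contains a fork.
Take $w_{12}=w_{13}=2/7$ and $w_{45}=3/7$.
Then $\lambda_N(w)=6/7$ and $E(w)\le12/7$, so both terms in \eqref{eq:rate} are at least $1/(N-1)$.

(b) Here $p=q=N/2$.
The equality $\lambda_N(w)=4/N$ holds exactly when all weighted degrees are $2/N$.
By Birkhoff's theorem, such weights are the convex combinations of uniformly weighted perfect matchings.
This settles the case $d^2<N/2$.
If the matching is unique, there is only one such $w$.
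The product of the differences over its edges shows that $E(w)=2$.
By compactness, the second maximum in \eqref{eq:rate} is then strictly less than $2/N$.
If the matching is not unique, average two perfect matchings that differ on one cycle, of length $2l\ge4$.
Splitting the cycle into $l$ pairs of adjacent edges gives $E(w)\le2-l/N\le2-2/N$.
So the second maximum is also $2/N$.
\end{proof}

As an example, attach one leaf to each vertex of a path with five vertices.
On this network of ten nodes, qubits have the optimal rate $D/5$, and every $d\ge3$ has the same strictly smaller optimal rate.

\section{Conclusions}

We have determined the optimal convergence rate of continuous time quantum consensus with switching weights, for every branched graph and every qudit dimension.
On these graphs the topology affects the optimal asymptotic rate by a factor of at most two.
If the graph also has an odd cycle, it reproduces the channel of the complete graph exactly at any sufficiently large prescribed time, with no additional budget.
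If it is bipartite, the sign rule of the antiferromagnet prevents this, and it can make the rate depend on $d$.

The schedules are open loop and require a common clock.
The proof gives no bound on their period or on the number of switches, so it does not show that a moderate accuracy is reached sooner than with constant weights.
For paths and cycles with $N\ge4$ we have shown that emulation is impossible, but we have not computed the optimal switching rate.

\begin{appendices}
\section{Semigroups on Flag Manifolds}

Here we prove Lemma~\ref{lem:flag}, following the ideas of \cite{SM,ST}.
The edges generate $\g$, so by the accessibility theorem \cite{JS} the interior of $\cS$ is dense in $\cS$.
The interior is stable under transposition and under multiplication by $\cS$ on either side.
Let $\mathcal{P}$ be the set of regular positive definite elements of $\inte\cS$.
It is open among the positive definite elements of $\Gamma$.
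Perturbing $g^Tg$, with $g\in\inte\cS$ near $\exp(X_w/2)$, shows that its closure contains $\exp X_w$ for every $w\ge0$.

\medskip\noindent\emph{Proof of (a).}
Take $h\in\mathcal{P}$, and let $F_h$ be its attracting flag.
By the Bruhat decomposition, the fixed flags of $h$ are indexed by the Weyl group, and we write them $uF_h$.
Every flag converges to one of them under iteration of $h$, and the basin of $F_h$ is open and dense.
Every $\cS$-orbit has interior points, so its closure contains $F_h$.
Hence $\Lambda=\overline{\cS F_h}$ lies in the closure of every orbit.
It is the unique minimal closed invariant set, and it does not depend on $h$.

Let $\alpha$ be free, and let $v$ be a top eigenvector of $h$ in $W_\alpha$.
If $\langle v,gv\rangle\ge0$ for all products $g$ of the maps $\exp(ts_e)$, then the vectors $gv$ generate a blocking cone, because $\langle gv,g'v\rangle=\langle v,g^Tg'v\rangle$.
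So some product has $\langle v,gv\rangle<0$.
Shrinking its durations continuously gives $g\in\cS$ with $\langle v,gv\rangle=0$.

The flags $h^ngF_h$ converge to some $uF_h\in\Lambda$ whose line in $W_\alpha$ is orthogonal to $v$.
Thus $u$ moves the fundamental weight of $\alpha$, and the reflection in $\alpha$ occurs in a reduced word for $u$.
The open set $(\inte\cS)uF_h\subset\Lambda$ contains $uF_h$.
Applying powers of $h$ shows that $\Lambda$ contains the unstable manifold of $uF_h$, which is its Schubert cell.
The closure of this cell contains the $\alpha$-circle through $F_h$.
The union of the $\alpha$-circles contained in $\Lambda$ is therefore nonempty.
It is also closed and invariant, so it equals $\Lambda$.

\medskip\noindent\emph{Proof of (b).}
Let $\mathcal{W}$ be the group generated by the reflections in the free roots.
By (a), $uF_h\in\Lambda$ for all $u\in\mathcal{W}$ and $h\in\mathcal{P}$.
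Let $\cC$ be the closed convex cone generated by the exponents of the elements $h$ at these flags.
These exponents are the $\mathcal{W}$-images of the dominant conjugates of $\log h$.
This gives all the stated properties except the last.

Each flag $F'=uF_h$ can be reached exactly from any flag by an element of $\inte\cS$.
Indeed $(\inte\cS)^{-1}F'$ is a neighbourhood of $F'\in\Lambda$, so it meets every orbit.
Consider a sum $\sum_ic_iH_i$, where $c_i>0$ and $H_i$ is the exponent of $h_i$ at such a flag $F_i$.
Fix one further flag $F$ of this kind.
Travel from $F$ to $F_1$, apply $h_1^{\lfloor tc_1\rfloor}$, travel to $F_2$, and so on, and finally return to $F$.
The resulting element of $\inte\cS$ fixes $F$.
Exponents add under composition, so its exponent is $t\sum_ic_iH_i+O(1)$ as $t\to\infty$.
This proves (b).

\medskip\noindent\emph{Proof of (c).}
Let $A\subset\fa'$ consist of the projections of the exponents of the elements of $\inte\cS$ that fix $F$.
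It is open and closed under addition.
The projection of $\cC$ is a convex cone with nonempty interior that is invariant under the whole Weyl group, so it equals $\fa'$.
By the proof of (b), the directions of the elements of $A$ are dense.

Choose a ball of radius $\delta$ in $A$ with centre $x\ne0$.
Then $A$ contains the ball of radius $n\delta$ about $nx$ for every $n\ge1$.
Choose $y\in A$ with direction close to that of $-x$.
For suitable positive integers $n$ and $l$, the point $-ly$ lies in that ball.
Hence $0\in A$.

A power of the corresponding element of $\inte\cS$ has the form $\exp(t\Sigma)g$ with $g$ unipotent.
By the Jacobson--Morozov theorem, $g$ is the image of a unipotent element under a homomorphism $SL_2(\R)\to\Gamma$.
So it is a limit of elements of finite order.
Replace $g$ by a nearby element of finite order and take a power.
This gives $\exp(t_0\Sigma)\in\inte\cS$.
Interior elements of $\cS$ act on the trivial module by a number greater than one, so $t_0>0$. \qed
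\end{appendices}

\begin{thebibliography}{99}
\small
\bibitem{Fiedler} M.~Fiedler, ``Absolute algebraic connectivity of trees,'' \emph{Linear and Multilinear Algebra}, vol.~26, 1990.
\bibitem{SBXD} J.~Sun, S.~Boyd, L.~Xiao and P.~Diaconis, ``The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem,'' \emph{SIAM Review}, vol.~48, 2006.
\bibitem{MST} L.~Mazzarella, A.~Sarlette and F.~Ticozzi, ``Consensus for quantum networks: symmetry from gossip interactions,'' \emph{IEEE Trans. Automat. Control}, vol.~60, 2015.
\bibitem{SDPJ} G.~Shi, D.~Dong, I.~R.~Petersen and K.~H.~Johansson, ``Reaching a quantum consensus: master equations that generate symmetrization and synchronization,'' \emph{IEEE Trans. Automat. Control}, vol.~61, 2016.
\bibitem{Jaf} S.~Jafarizadeh, ``Optimizing the convergence rate of the continuous time quantum consensus,'' arXiv:1509.05823, 2015.
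\bibitem{CLR} P.~Caputo, T.~M.~Liggett and T.~Richthammer, ``Proof of Aldous' spectral gap conjecture,'' \emph{J. Amer. Math. Soc.}, vol.~23, 2010.
\bibitem{Alon} G.~Alon, ``Spectral comparison on Specht modules and mixing of the interchange process,'' arXiv:2610.22151, 2026.
\bibitem{JRWS} C.~Jiang, Z.~Ren, L.~Wang and G.~Shi, ``Quantum network flows that solve linear equations,'' arXiv:2611.16808, 2026.
\bibitem{ZS} Y.~Zhang and S.~H.~Strogatz, ``Designing temporal networks that synchronize under resource constraints,'' arXiv:2101.02721, 2021.
\bibitem{AH} O.~Angel and A.~E.~Holroyd, ``Perfect shuffling by lazy swaps,'' arXiv:1802.05200, 2018.
\bibitem{SLJJ} G.~Shi, B.~Li, M.~Johansson and K.~H.~Johansson, ``Finite-time convergent gossiping,'' arXiv:1206.0992.
\bibitem{Marshall} W.~Marshall, ``Antiferromagnetism,'' \emph{Proc. Roy. Soc. London A}, vol.~232, 1955.
\bibitem{LM} E.~Lieb and D.~Mattis, ``Ordering energy levels of interacting spin systems,'' \emph{J. Math. Phys.}, vol.~3, 1962.
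\bibitem{Marin} I.~Marin, ``L'alg\`ebre de Lie des transpositions,'' \emph{J. Algebra}, vol.~310, 2007; arXiv:math/0502119.
\bibitem{SM} L.~A.~B.~San Martin, ``Invariant control sets on flag manifolds,'' \emph{Math. Control Signals Systems}, vol.~6, 1993.
\bibitem{ST} L.~A.~B.~San Martin and P.~A.~Tonelli, ``Semigroup actions on homogeneous spaces,'' \emph{Semigroup Forum}, vol.~50, 1995.
\bibitem{DS} A.~L.~dos Santos and L.~A.~B.~San Martin, ``Controllability of control systems on complex simple Lie groups and the topology of flag manifolds,'' \emph{J. Dyn. Control Syst.}, vol.~19, 2013.
\bibitem{Wilson} R.~M.~Wilson, ``Graph puzzles, homotopy, and the alternating group,'' \emph{J. Combin. Theory Ser. B}, vol.~16, 1974.
\bibitem{JK} G.~James and A.~Kerber, \emph{The Representation Theory of the Symmetric Group}. Addison-Wesley, 1981.
\bibitem{Knapp} A.~W.~Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed. Birkh\"auser, 2002.
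\bibitem{JS} V.~Jurdjevic and H.~J.~Sussmann, ``Control systems on Lie groups,'' \emph{J. Differential Equations}, vol.~12, 1972.
\end{thebibliography}

\end{document}
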